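# DIRECT ESTIMATION IN A PROPORTIONAL ADDITIVE MODEL WITH ARBITRARY LAGGED INPUTS

Claude

*Autonomous unpublished manuscript*

*Abstract:* Consider an additive regression whose components are known multiples $c_\alpha g$ of one function $g$. Suppose that $\sum\alpha|c_\alpha|<\infty$, that $g$ lies in a first-order Sobolev space, and that the errors are martingale differences with bounded conditional variance. When the regressors are lags of one input series and $\sum c_\alpha z^\alpha$ has no zero on the unit circle, a direct estimator of $g(x)$ obeys, up to a constant, the error bound of a univariate local polynomial smoother. This holds at every sample size and for every input series, even one that reacts to past responses. No stationarity, mixing or density is required, and the condition on the zeros is necessary. For i.i.d. regressors with a common marginal law and an arbitrary copula, the necessary and sufficient condition is that one $|c_\alpha|$ exceed the sum of the others. Further conditions on the design give oracle equivalence and $\sqrt n$-consistent coefficient estimates. The bound extends to a nonparametric GARCH model with known decay rate and bounded conditional kurtosis.

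*Key words and phrases:* Feedback, local polynomial, nonparametric GARCH, oracle smoother, reverse stochastic gradient, transfer function.

## 1. Introduction

A flexible description of persistent volatility in returns $Z_t$ is the nonparametric GARCH model

$$Z_t=\sigma_t\xi_t,\qquad \sigma_t^2=g(Z_{t-1})+\gamma\sigma_{t-1}^2. \tag{1.1}$$

Iterating it expresses the conditional mean of $Z_t^2$ as a weighted sum of past values of $g$. This led Yang (2002) to the proportional additive model (PAM)

$$Y_t=\sum_{\alpha=1}^d c_\alpha g(X_{t\alpha})+\varepsilon_t,\qquad t=1,\ldots,n,\qquad c_1=1. \tag{1.2}$$

Here $2\le d\le\infty$. The design is called a *lag design* if $X_{t\alpha}=Z_{t-\alpha}$ for some input series $Z_t$.

For finite $d$ and i.i.d. regressors with a Lipschitz joint density, Theorem 1 of Yang (2002) gives a direct estimator of degree $p$ with a $d$-dimensional rate. His Theorem 2 reaches the univariate rate and the "oracle" limit law by one backfitting step. Its bandwidth conditions force $d<2p+3$.

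Later work has widened the class of designs. Carroll, Härdle and Mammen (2002) fitted the components separately and then imposed the link between them. Linton and Mammen (2005) treated infinitely many lags through an integral equation, and Wang, Feng, Song and Yang (2012) used splines. The time series results in these papers assume stationarity, mixing and regular densities. The oracle theory for general additive models also uses joint densities; see Mammen, Linton and Nielsen (1999) and Horowitz, Klemelä and Mammen (2006). Wahl (2014) replaced densities by an angle condition, for i.i.d. data and integrated risk. Dong and Linton (2018) allowed trends and integrated regressors.

For a single regressor none of this is needed. Delattre and Gaïffas (2011) bounded the error at $x$ in terms of the number of visits near $x$, whatever process generates the design. A general additive model has no such bound, since its components may not be identified. Feedback from responses to later regressors is a second obstacle. In linear regression it can inflate the risk for one coordinate by a factor of the dimension (Khamaru, Deshpande, Lattimore, Mackey and Wainwright (2021); Lattimore (2023)). It also defeats inverse filtering in (1.2): for $c_\alpha=\gamma^{\alpha-1}$,

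$$Y_t-\gamma Y_{t-1}=g(Z_{t-1})+\varepsilon_t-\gamma\varepsilon_{t-1},$$

and $Z_{t-1}$ may depend on $\varepsilon_{t-1}$.

I show that proportionality overcomes both obstacles. For $g$ in a Sobolev space and martingale errors of bounded variance, the univariate bound is attainable for *every* lag design exactly when $\sum c_\alpha z^\alpha$ has no zero on the unit circle. I know of no earlier pointwise bound of this kind that leaves the input process unrestricted. The same estimator covers Yang's i.i.d. setting, where the conclusion of his Theorem 2 is recovered for all $d$ and $p$.

The estimator runs a least mean squares recursion backward in time. That a reverse pass produces predictable weights is due to Deshpande, Mackey, Syrgkanis and Taddy (2018); see also Kowshik, Nagaraj, Jain and Netrapalli (2021). The energy inequality used here is of the type in Hassibi, Sayed and Kailath (1996). Passing a slowly varying estimate through a filter is the swapping argument of adaptive control (Morse (1980)). The new step is to use every iterate of the reverse pass as a pseudo-response, and to control the resulting weights by Plancherel's identity, with no excitation condition.

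Section 2 treats known coefficients and Section 3 unknown ones. Section 4 concerns computation, and Section 5 gives examples, including (1.1). The Appendix contains the assumptions and proofs.

## 2. Estimation When Parameters are Known

Let $H$ be the reproducing kernel Hilbert space of a continuous kernel $R$ with $R(z,z)\le1$. Write $R_z=R(z,\cdot)$, so that $f(z)=\langle f,R_z\rangle$ and $|f(z)|\le\|f\|$. The default choice is

$$R(u,v)=\exp(-|\arctan u-\arctan v|).$$

Then $H$ consists of the absolutely continuous $f$ with $\int(1+z^2)f'(z)^2dz<\infty$. Every Lipschitz function on a compact interval extends to a member of this space.

Put $B=\sum_\alpha\alpha|c_\alpha|$ and $\Phi_t=\sum_\alpha c_\alpha R_{X_{t\alpha}}$, so that $\|\Phi_t\|\le B$. In a lag design only $Z_0,\ldots,Z_{n-1}$ are used, and variables $X_{t\alpha}$ with $\alpha>t$ are omitted from all sums and conditions. The model becomes

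$$Y_t=\langle\Phi_t,g\rangle+\Delta_t+\varepsilon_t, \tag{2.1}$$

where $\Delta_t$ collects the omitted terms. Assumption A2 bounds the conditional variance of $\varepsilon_t$ by $\bar\sigma^2$, and $\sum\Delta_t^2$ by $D^2$. For omitted lags one can take $D=B\|g\|$. Let $\mathcal G_t$ be generated by $\mathbf X_1,\ldots,\mathbf X_t$, and be trivial for $t\le0$.

Define

$$\widetilde g_t=\widetilde g_{t+1}+\mu\{Y_t-\langle\Phi_t,\widetilde g_{t+1}\rangle\}\Phi_t,\qquad t=n,n-1,\ldots,1. \tag{2.2}$$

With $\widetilde g_{n+1}=0$ and $\mu=1/(4B^2)$, the *pseudo-responses* are $\widetilde Y_t=\widetilde g_{t+1}(X_{t1})$.

The only design condition in the next theorem is A3. For a lag design it concerns the coefficients alone:

$$\kappa=\min_{|z|=1}\Big|\sum_\alpha c_\alpha z^\alpha\Big|>0.$$

For other designs, A3 defines $\kappa$ by a second moment inequality.

**Theorem 1.** *Under assumptions* A1-A3, *let $k_t$ be bounded and $\mathcal G_t$-measurable, and put $T=\sum_{t=1}^n k_t\{\widetilde Y_t-g(X_{t1})\}$. For every $n$,*

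$$ET^2\le C_0^2\,E\sum_{t=1}^nk_t^2,\qquad C_0=\frac4\kappa\,(\bar\sigma+D+2B\|g\|). \tag{2.3}$$

*Suppose further that* A3(a) *holds, that $\sum k_t^2\le N$ for a constant $N$, and that $E(e^{a\varepsilon_t}|\mathcal F_t)\le e^{a^2\bar\sigma^2/2}$ for all real $a$. Then $P(|T|>C_0u\sqrt N)\le2e^{-u^2/2}$ for $u\ge1$.*

The pseudo-responses thus satisfy the same inequality as responses in a univariate regression with noise level $C_0$. One set of them serves all points, bandwidths and derivatives.

Let $U(u)=(1,u,\ldots,u^p)'$, $u_{t\alpha}=(X_{t\alpha}-x)/h$, and

$$M_\alpha=\sum_tK(u_{t\alpha})U(u_{t\alpha})U(u_{t\alpha})',\qquad V_\alpha=\sum_t1(|u_{t\alpha}|\le1).$$

With $E_0,\ldots,E_p$ the unit vectors, the direct estimator is

$$\widehat{g^{(\lambda)}}(x)=\lambda!\,h^{-\lambda}E_\lambda'M_1^{-1}\sum_tK(u_{t1})U(u_{t1})\widetilde Y_t,\qquad 0\le\lambda\le p.$$

**Corollary 1.** *Assume* A1-A3. *Suppose that $g$ has a Taylor polynomial $P_x$ of degree $p$ at $x$, with $|g(z)-P_x(z)|\le A|z-x|^s$ for $|z-x|\le h$. For constants $N,\eta>0$, let $\Omega$ be the event that $V_1\le N$ and all eigenvalues of $M_1$ are at least $\eta N$. Then*

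$$\Big(E\big[\{\widehat{g^{(\lambda)}}(x)-g^{(\lambda)}(x)\}^2\,1_\Omega\big]\Big)^{1/2}\le\frac{\lambda!\sqrt{p+1}}{\eta h^\lambda}\Big(Ah^s+\frac{C_0}{\sqrt N}\Big). \tag{2.4}$$

The event $\Omega$ is observable and involves only the values of $X_{t1}$ near $x$. Call a nonrandom sequence $N_n\to\infty$ a *local sample size* for coordinate $\alpha$ if $V_\alpha=O_p(N_n)$ and $M_\alpha^{-1}=O_p(1/N_n)$. If coordinate 1 has local sample size $N_n$, then

$$\widehat{g^{(\lambda)}}(x)-g^{(\lambda)}(x)=O_p\{h^{-\lambda}(h^s+N_n^{-1/2})\}. \tag{2.5}$$

For $N_n=nh$ and $h\asymp n^{-1/(2s+1)}$, this is the univariate rate $n^{-(s-\lambda)/(2s+1)}$.

Assumption A3 also holds for all i.i.d. designs with a common marginal law, provided that $d<\infty$ and $2\max|c_\alpha|>\sum|c_\alpha|$; see Example 2. Neither condition on the coefficients can be weakened.

**Theorem 2.** *In* (1.2), *let $B<\infty$, $0<x<1$, and let the errors be i.i.d. $N(0,1)$ and independent of the design. For the following designs, no estimator of $g(x)$ is consistent both when $g=0$ and when $g(z)=\cos2\pi(z-x)$ on $[0,1]$.*

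(a) *If $\sum c_\alpha z^\alpha$ has a zero on the unit circle: some lag design whose input is nonrandom and equidistributed on $[0,1]$.*

(b) *If $d<\infty$ and $2\max|c_\alpha|\le\sum|c_\alpha|$: some i.i.d. design with uniform marginals on $[0,1]$.*

To obtain the oracle's constant as well as its rate, use a second pass started from a pilot $g^0$. Enumerate the open intervals with rational endpoints as $I_1,I_2,\ldots$. If $X_{11},\ldots,X_{n1}$ visit $I_r$, let $J_r$ be the largest power of two not exceeding the number of visits. Let $g^0$ minimize $\|f\|$ subject to

$$\Big|\sum_{\text{first }J_r\text{ visits to }I_r}\{\widetilde Y_t-f(X_{t1})\}\Big|\le J_r^{3/4}\qquad\text{for all }r\text{ with }J_r\ge r^4. \tag{2.6}$$

Set $g^0=0$ if there is no feasible $f$. Let $\widetilde g^{\,0}_t$ be the iterates of (2.2) started from $g^0$, with step $\mu_n\le1/(4B^2)$. For $c_\alpha\ne0$ define

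$$\widehat Y_{t\alpha}=\frac1{c_\alpha}\Big\{Y_t-\sum_{\beta\ne\alpha}c_\beta\widetilde g^{\,0}_{t+1}(X_{t\beta})\Big\},\qquad Y_{t\alpha}=g(X_{t\alpha})+\frac{\varepsilon_t}{c_\alpha}.$$

Put $\widehat g_\alpha(x)=E_0'M_\alpha^{-1}\sum_tK(u_{t\alpha})U(u_{t\alpha})\widehat Y_{t\alpha}$. The oracle smoother $g_\alpha(x)$ is the same expression with $Y_{t\alpha}$.

Two more conditions enter. Assumption A4 bounds the conditional probability of a visit to $[x-h,x+h]$ by $\zeta_n$. Assumption A5 asks that the design return near each value it takes, at no prescribed speed.

**Theorem 3.** *Fix $\alpha$ with $c_\alpha\neq0$ and local sample size $N_n$. Under assumptions* A1-A5, *if $\mu_n\to0$ and $\zeta_n=O(\mu_n)$, then*

$$\widehat g_\alpha(x)-g_\alpha(x)=o_p(N_n^{-1/2}).$$

Any limit law of the oracle smoother at this scale, normal or not, therefore passes to $\widehat g_\alpha(x)$. For the normal case, let $K^*(u)=E_0'(\int KUU')^{-1}U(u)K(u)$ be the equivalent kernel.

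**Corollary 2.** *Let $p$ be odd, $h\asymp n^{-1/(2p+3)}$ and $\mu_n=1/(4B^2\log n)$, and suppose that $g^{(p+1)}(x)$ exists. Assume* A1-A5 *and* A7, *with $\zeta_n=O(h)$, for each $\alpha$ in a finite set of indices with $c_\alpha\ne0$. Then the variables*

$$\sqrt{nh}\Big\{\widehat g_\alpha(x)-g(x)-h^{p+1}\frac{g^{(p+1)}(x)}{(p+1)!}\int u^{p+1}K^*(u)du\Big\}$$

*converge jointly to independent $N(0,v_\alpha)$ variables, where $v_\alpha=\|K^*\|_2^2\,\tau_\alpha/(c_\alpha\varphi_\alpha)^2$ and $\varphi_\alpha,\tau_\alpha$ are defined in* A7.

In Yang's setting, $v_1$ is the variance in his Theorem 2. An average with weights proportional to $1/v_\alpha$ has the same bias and the smaller variance $(\sum1/v_\alpha)^{-1}$. The gain from pooling components is familiar from Carroll, Härdle and Mammen (2002) and Linton and Mammen (2005).

## 3. Estimating the Parameters

Suppose that the coefficients are known functions of $\boldsymbol\gamma=(c_2,\ldots,c_q)$. For finite $d$ one may take $q=d$, and for geometric coefficients $q=2$. A constant input does not identify $\boldsymbol\gamma$, so a design condition is unavoidable. Assumption A6 imposes a lower bound on the conditional law of the design over one known interval $I$, on which $g$ is not constant.

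In the Hilbert direct sum of $d$ copies of $H$, put $\Psi_t=(R_{X_{t\alpha}}/\alpha)_\alpha$. Run (2.2) from zero with $\Psi_t$ in place of $\Phi_t$ and $\mu=1/16$. This does not use the coefficients. Average the iterates with indices $2,\ldots,n+1$, and let $\bar g_\alpha$ be coordinate $\alpha$ of the average, divided by $\alpha$.

Let $\nu$ be the uniform law on $I$ and $\psi_u(z)=1(z\le u)-\nu((-\infty,u])$. Define

$$G_\alpha(u)=\int\bar g_\alpha\psi_u\,d\nu,\qquad \widehat c_\alpha=\frac{\int G_\alpha G_1\,d\nu}{\int G_1^2\,d\nu}.$$

Following Le Cam's discretization device, let $\widehat{\boldsymbol\gamma}$ be $(\widehat c_2,\ldots,\widehat c_q)$ rounded to the grid $n^{-1/2}\mathbb Z^{q-1}$.

**Theorem 4.** *Under assumptions* A1, A2 *and* A6, $\widehat{\boldsymbol\gamma}-\boldsymbol\gamma=O_p(n^{-1/2})$. *With* A6 *added to their respective assumptions,* (2.5), *Theorem* 3 *and Corollary* 2 *remain valid when the estimators use the coefficients $c_\alpha(\widehat{\boldsymbol\gamma})$.*

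Theorem 3 of Yang (2002) requires $p+1>d$, which is not needed here. His theorem also gives a limit law for the parameter estimator, whereas Theorem 4 gives only its rate.

## 4. Implementation

Once $R$ is chosen, the pseudo-responses require no tuning. In particular, $\kappa$, $\bar\sigma$ and $\|g\|$ need not be known.

Each iterate of (2.2) is a combination $\sum_ib_iR_{z_i}$ over the observed regressor values. For the default kernel, with $a=\arctan$, its value at $z$ is

$$e^{-a(z)}\sum_{z_i\le z}b_ie^{a(z_i)}+e^{a(z)}\sum_{z_i>z}b_ie^{-a(z_i)}.$$

Sort the $z_i$ and store these partial sums in binary trees. For finite $d$, a full pass then takes $O\{nd\log(nd)\}$ operations. The pilot (2.6) is a quadratic program with at most $n^{1/4}$ two-sided constraints. The results of this paper are theoretical, and no Monte-Carlo study is reported.

## 5. Examples

**Example 1.** As in Yang (2002), let the data be i.i.d., $d<\infty$ and $\sum c_\alpha\ne0$. Let $\mathbf X_t$ have a continuous density on $[0,1]^d$ that is positive on the diagonal, as his variance formula requires. Partition $[0,1]$ into intervals $I$ of a small length $l$, so that the density is at least some $b>0$ on every cube $I^d$. With means and variances taken under the uniform law on $I$,

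$$E\langle\Phi_t,f\rangle^2\ge b\,l^d\sum_I\Big\{\Big(\sum c_\alpha\Big)^2(E_If)^2+\sum c_\alpha^2\,\mathrm{Var}_If\Big\}\ge b\,l^{d-1}\min\Big\{\Big(\sum c_\alpha\Big)^2,1\Big\}\int_0^1f^2.$$

The marginal densities are bounded, so A3(b) follows. They are also bounded below, and the bivariate densities are bounded. This gives A5, and A4 with $\zeta_n=O(h)$. If $\varepsilon_t=\sigma(\mathbf X_t)\epsilon_t$ with $\sigma$ continuous and positive and $\epsilon_t$ standardized and independent of $\mathbf X_t$, then A7 holds at interior $x$. For $g\in H$, Corollary 2 thus gives Yang's oracle limit law without the restriction $d<2p+3$.

**Example 2.** Let $\mathbf X_t$ be i.i.d., with finitely many identically distributed coordinates. Minkowski's inequality gives A3(b) with $\kappa=2\max|c_\alpha|-\sum|c_\alpha|$ whenever this is positive. The coordinates may even be functions of one another.

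**Example 3.** For a lag design with $c_\alpha=\gamma^{\alpha-1}$ and $0<\gamma<1$, one has $\kappa\ge(1-\gamma^d)/(1+\gamma)$. Theorem 1 then covers discrete, periodic, chaotic and feedback-controlled inputs alike.

Assumption A5 holds for every stationary input, by Poincaré recurrence. Assumption A4 holds for $\alpha=1$, with $\zeta_n=O(h)$, if the conditional densities of $Z_t$ given earlier inputs are uniformly bounded. If these densities are supported on a common compact interval and lie in $[b,1/b]$ there, Bayes' formula gives A4 for every $\alpha$ with $\zeta_n=2h/b^3$.

**Example 4.** In (1.1), neither $g$ nor the conditional variance of $Z_t^2$ need be bounded. Put $g_*(z)=g(z)/(1+z^2)$. The default space contains $g_*$ for every quadratic $g$. Starting from $\rho_0=0$ and $\Phi_0=0$, define

$$\rho_t=1+Z_{t-1}^2+\gamma\rho_{t-1},\qquad \theta_t=\frac{1+Z_{t-1}^2}{\rho_t},\qquad \Phi_t=\theta_tR_{Z_{t-1}}+(1-\theta_t)\Phi_{t-1}.$$

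Run (2.2) from zero with these $\Phi_t$, with $Y_t=Z_t^2/\rho_t$ and $\mu=1/4$. Put $\widetilde Y_t=(1+Z_{t-1}^2)\widetilde g_{t+1}(Z_{t-1})$.

**Theorem 5.** *Let* (1.1) *hold for $t\ge1$, with known $\gamma\in[0,1)$, constant $\sigma_0$, $g\ge0$ and $g_*\in H$. Let $\mathcal F_t$ be generated by $Z_0,\xi_1,\ldots,\xi_{t-1}$, and assume $E(\xi_t^2|\mathcal F_t)=1$ and $E(\xi_t^4|\mathcal F_t)\le m_4$. For all bounded functions $k_t$ of $Z_0,\ldots,Z_{t-1}$,*

$$E\Big[\sum_t\frac{k_t}{\rho_t}\{\widetilde Y_t-g(Z_{t-1})\}\Big]^2\le C_1^2\,E\sum_tk_t^2,\qquad C_1=8(\sqrt{m_4}+2)(\|g_*\|+\sigma_0^2).$$

*Under the Taylor condition of Corollary* 1, *the bound* (2.4) *holds with $C_1$ in place of $C_0$, when term $t$ receives weight $\rho_t^{-2}$ in the smoother, in $M_1$ and in $V_1$.*

The returns need not be stationary or have any finite moment. The innovations need not be independent or have a density. When $g_*$ is bounded away from zero, $\rho_t^{-2}$ is of the same order as the natural weight $\sigma_t^{-4}$.

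## Appendix

Each result uses only those assumptions that it names. Limit statements refer to one fixed infinite sequence of observations.

A1: *$g\in H$ and $B<\infty$. The kernel $K$ is continuous and symmetric, takes values in $[0,1]$, vanishes outside $[-1,1]$, and is not identically zero.*

A2: *For some filtration $\mathcal F_t$, the variables $\mathbf X_t$ and $\varepsilon_{t-1}$ are $\mathcal F_t$-measurable, $E(\varepsilon_t|\mathcal F_t)=0$ and $E(\varepsilon_t^2|\mathcal F_t)\le\bar\sigma^2$. Also $|\Delta_t|\le\bar\Delta_t$ for constants with $\sum_{t\le n}\bar\Delta_t^2\le D^2$.*

A3: *One of the following holds.*

(a) *The design is a lag design and $\kappa=\min_{|z|=1}|\sum c_\alpha z^\alpha|>0$.*

(b) *$d<\infty$ and, for some $\kappa\in(0,B]$ and all $t$, $\alpha$ and $f\in H$,*
$$\kappa^2E\{f(X_{t\alpha})^2|\mathcal G_{t-1}\}\le E\{\langle\Phi_t,f\rangle^2|\mathcal G_{t-1}\}.$$

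A4: *For the given $\alpha$, all $\beta\ne\alpha$ and all $t\le n$, $P(|X_{t\alpha}-x|\le h\mid\mathcal G_{t-\alpha},X_{t\beta})\le\zeta_n$.*

A5: *Almost surely, every open interval containing some $X_{t\beta}$ contains $X_{j1}$ for infinitely many $j$.*

A6: *The function $g$ is not constant on the compact interval $I$. For some $b>0$ and all $t\ge q$, the conditional law of $(X_{t1},\ldots,X_{tq})$ given $\mathcal G_{t-q}$ is at least $b\nu^{\otimes q}$, and $X_{t\beta}$ is $\mathcal G_{t-q}$-measurable for $\beta>q$. For $\boldsymbol\gamma'$ near $\boldsymbol\gamma$, $\sum_\alpha\alpha|c_\alpha(\boldsymbol\gamma')-c_\alpha(\boldsymbol\gamma)|\le C|\boldsymbol\gamma'-\boldsymbol\gamma|$.*

A7: *There are constants $\varphi_\alpha,\tau_\alpha>0$ such that, for each continuous $F$ vanishing outside $[-1,1]$, in probability,*
$$\frac1{nh}\sum_tF(u_{t\alpha})\to\varphi_\alpha\int F,\qquad \frac1{nh}\sum_tF(u_{t\alpha})E(\varepsilon_t^2|\mathcal F_t)\to\tau_\alpha\int F.$$
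*Also $E\{\varepsilon_t^21(|\varepsilon_t|>a)|\mathcal F_t\}\le\chi(a)$ for all $t$, where $\chi$ is nonrandom and $\chi(a)\to0$ as $a\to\infty$.*

The proofs use a forward recursion dual to (2.2). Given bounded $\mathcal G_t$-measurable elements $\ell_t$ of the Hilbert space, put $S_0=0$ and

$$f_t=\mu S_{t-1},\qquad w_t=\langle f_t,\Phi_t\rangle,\qquad S_t=S_{t-1}+\ell_t-w_t\Phi_t,\qquad \delta_t=\|S_t-S_{t-1}\|.$$

These variables are bounded for fixed $n$. Moreover $f_t$ is $\mathcal G_{t-1}$-measurable and $w_t$ is $\mathcal G_t$-measurable. Set $f_t=0$ for $t\le0$, $f_t=\mu S_n$ for $t>n$, and $\delta_t=w_t=0$ outside $1,\ldots,n$.

For a random sequence write $[a_t]=(E\sum_ta_t^2)^{1/2}$. Let

$$W=[w_t],\qquad Q^2=W^2+\mu E\|S_n\|^2,$$

and let $L$ be any upper bound for $[\,\|\ell_t\|\,]$. If $\|\Phi_t\|\le B$, the triangle inequality gives

$$[\delta_t]\le L+BW,\qquad [\,\|f_t-f_{t-j}\|\,]\le\mu j[\delta_t]\quad(j\ge0). \tag{A.1}$$

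**Lemma A.1.** *In any Hilbert space, suppose that* (2.1) *and* (2.2) *hold with $\|\Phi_t\|\le B$ and $0<\mu\le1/(4B^2)$. For any starting value $\widetilde g_{n+1}$, which may depend on all the data,*

$$\sum_t\langle\ell_t,\widetilde g_{t+1}-g\rangle=\sum_tw_t(\varepsilon_t+\Delta_t)+\langle S_n,\widetilde g_{n+1}-g\rangle, \tag{A.2}$$

$$Q^2\le2E\sum_t\langle f_t,\ell_t\rangle+2\mu L^2. \tag{A.3}$$

**Proof.** Let $e_t=\widetilde g_t-g$, and let $\Gamma_tf=f-\mu\langle\Phi_t,f\rangle\Phi_t$. The operator $\Gamma_t$ is self-adjoint, and

$$e_t=\Gamma_te_{t+1}+\mu(\varepsilon_t+\Delta_t)\Phi_t,\qquad S_t=\Gamma_tS_{t-1}+\ell_t.$$

Hence $\langle S_t,e_{t+1}\rangle=\langle S_{t-1},e_t\rangle-w_t(\varepsilon_t+\Delta_t)+\langle\ell_t,e_{t+1}\rangle$. Summation gives (A.2).

Expanding a square gives

$$\mu\|S_t\|^2-\mu\|S_{t-1}\|^2=2\langle f_t,\ell_t\rangle-2w_t^2+\mu\delta_t^2.$$

Since $\mu\delta_t^2\le2\mu\|\ell_t\|^2+w_t^2/2$, summing and taking expectations proves (A.3). $\square$

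**Lemma A.2.** *Under* A1 *and* A3, *if $0<\mu\le1/(4B^2)$, then for every $\beta$,*

$$[f_t(X_{t\beta})]\le\kappa^{-1}\big(\tfrac32Q+\mu BL\big)+\mu(\beta-1)(L+BQ). \tag{A.4}$$

**Proof.** By separability of $H$, the inequality in A3(b) extends to bounded $\mathcal G_{t-1}$-measurable $f$. In that case $\kappa[f_t(X_{t\beta})]\le W$, which suffices.

Under A3(a), put $\phi_t=R_{Z_{t-1}}$ for $1\le t\le n$ and $\phi_t=0$ otherwise. Define $\Phi_t=\sum_\alpha c_\alpha\phi_{t-\alpha+1}$ for all integers $t$. This agrees with the earlier definition on $1,\ldots,n$. With $y_t=\langle f_t,\phi_t\rangle$,

$$\sum_\alpha c_\alpha y_{t-\alpha+1}=\langle f_t,\Phi_t\rangle+\sum_\alpha c_\alpha\langle f_{t-\alpha+1}-f_t,\phi_{t-\alpha+1}\rangle.$$

Take the norm $[\,\cdot\,]$ over all integers $t$. By Plancherel's identity, applied to each realization, the left side has norm at least $\kappa[y_t]$. By (A.1), the last sum has norm at most $\mu B[\delta_t]$.

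The term $\langle f_t,\Phi_t\rangle$ is zero for $t\le0$, equals $w_t$ for $1\le t\le n$, and equals $\mu\langle S_n,\Phi_t\rangle$ for $t>n$. Also $\sum_{t>n}\|\Phi_t\|\le\sum_\alpha(\alpha-1)|c_\alpha|\le B$. Therefore

$$\begin{aligned}\kappa[y_t]&\le W+\mu B(E\|S_n\|^2)^{1/2}+\mu B(L+BW)\\&\le\tfrac54W+\tfrac12(\mu E\|S_n\|^2)^{1/2}+\mu BL\le\tfrac32Q+\mu BL.\end{aligned}$$

This is (A.4) for $\beta=1$. For other $\beta$, use $|f_t(X_{t\beta})-y_{t-\beta+1}|\le\|f_t-f_{t-\beta+1}\|$ and (A.1). $\square$

**Proof of Theorem 1.** Take $\ell_t=k_tR_{X_{t1}}$ and $L=[k_t]$. Combine (A.3), (A.4) and the Cauchy-Schwarz inequality. Since $\kappa\le B$ and $\mu B^2=1/4$,

$$Q^2\le\frac{3QL}\kappa+\frac{2\mu BL^2}\kappa+2\mu L^2\le\frac{3QL}\kappa+\frac{L^2}{\kappa^2},\qquad\text{so}\qquad Q\le\frac{4L}\kappa. \tag{A.5}$$

By (A.2),

$$T=\sum w_t\varepsilon_t+\sum w_t\Delta_t-\langle S_n,g\rangle.$$

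The first sum is a martingale because $w_t$ is $\mathcal F_t$-measurable. The three terms have $L^2$ norms at most $\bar\sigma Q$, $DQ$ and $\mu^{-1/2}\|g\|Q=2B\|g\|Q$. This proves (2.3).

Assumption A3(a) holds for each fixed realization of the inputs, so (A.5) holds pathwise:

$$\sum w_t^2+\mu\|S_n\|^2\le16N/\kappa^2.$$

The last two terms of $T$ are thus bounded in total by $4\sqrt N(D+2B\|g\|)/\kappa$. The exponential supermartingale gives $E\exp(a\sum w_t\varepsilon_t)\le\exp(8a^2\bar\sigma^2N/\kappa^2)$. Hence

$$P\Big(\Big|\sum w_t\varepsilon_t\Big|>4\bar\sigma u\sqrt N/\kappa\Big)\le2e^{-u^2/2},$$

and the tail bound follows. $\square$

**Proof of Corollary 1.** The smoother reproduces $P_x$. Its error is therefore $\lambda!h^{-\lambda}E_\lambda'M_1^{-1}$ applied to

$$\sum_tK(u_{t1})U(u_{t1})(g-P_x)(X_{t1})+\sum_tK(u_{t1})U(u_{t1})\{\widetilde Y_t-g(X_{t1})\}.$$

On $\Omega$, the first vector has length at most $\sqrt{p+1}\,NAh^s$. For coordinate $j$ of the second vector, apply Theorem 1 with

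$$k_t=K(u_{t1})u_{t1}^j\,1\Big\{\sum_{i\le t}1(|u_{i1}|\le1)\le N\Big\}.$$

These multipliers are $\mathcal G_t$-measurable and satisfy $\sum k_t^2\le N$. The truncation has no effect on $\Omega$. Since $\|M_1^{-1}\|\le1/(\eta N)$ on $\Omega$, (2.4) follows. $\square$

**Proof of Theorem 2.** (a) Choose $\omega$ with $\sum c_\alpha e^{-2\pi i\omega\alpha}=0$. For all integers $t$, let $Z_t$ be the fractional part of $\omega t+t_+^{1/3}$.

For an integer $j\ne0$, consider $\sum_{t=1}^ne^{2\pi ijZ_t}$. If $j\omega$ is not an integer, summation by parts bounds it by $O(n^{1/3})$. Otherwise it equals $\int_0^ne^{2\pi iju^{1/3}}du+O(n^{1/3})=O(n^{2/3})$. By Weyl's criterion, $Z_t$ is equidistributed.

Put $a_{t\alpha}=t^{1/3}-(t-\alpha)_+^{1/3}$, so that $0\le a_{t\alpha}\le\alpha t^{-2/3}$. For the cosine function, the mean $m_t$ of $Y_t$ satisfies

$$|m_t|\le\Big|\sum_\alpha c_\alpha e^{-2\pi i\omega\alpha}(e^{-2\pi ia_{t\alpha}}-1)\Big|\le2\pi Bt^{-2/3}.$$

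The Kullback-Leibler divergence between the two models is $\frac12\sum_{t\le n}m_t^2$, which is bounded in $n$. No test can therefore have both error probabilities tending to zero. As $g(x)$ is 0 in one model and 1 in the other, no estimator is consistent in both.

(b) The numbers $|c_\alpha|$ are the side lengths of a closed, possibly degenerate, polygon. Hence $\sum c_\alpha e^{2\pi i\omega_\alpha}=0$ for some real $\omega_\alpha$. Let $X_{t\alpha}$ be the fractional part of $\Theta_t+\omega_\alpha$, with $\Theta_t$ i.i.d. uniform on $[0,1]$. Both choices of $g$ give the regression function zero, and hence the same law for the data. $\square$

**Lemma A.3.** *Let $g^\dagger$ be the projection of $g$ onto the closed span of all $R_{X_{t\beta}}$, $t\ge1$. Under* A1-A3 *and* A5, $\|g^0-g^\dagger\|\to0$ *in probability.*

**Proof.** Let $\mathcal E_n$ be the event that $g$ satisfies (2.6). For fixed $r$ and $J$, consider the sum of $\widetilde Y_t-g(X_{t1})$ over the first $J$ visits to $I_r$, or over all visits if there are fewer. By Theorem 1, its absolute value exceeds $J^{3/4}$ with probability at most $C_0^2J^{-1/2}$. Summing over $r\le J^{1/4}$ and powers of two $J\ge J_0$ gives $O(J_0^{-1/4})$, uniformly in $n$.

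A constraint with $J_r<J_0$ involves one of the finitely many intervals with $r<J_0^{1/4}$. By A5, each of these is visited either never or infinitely often. Such constraints are therefore eventually absent, almost surely. Letting $J_0\to\infty$ gives $P(\mathcal E_n)\to1$.

Fix an outcome satisfying A5, and let $n\to\infty$ through the values for which $\mathcal E_n$ occurs. Since $g^\dagger=g$ at all design points, $g^\dagger$ is feasible. Thus $\|g^0\|\le\|g^\dagger\|\le\|g\|$. If $z=X_{t\beta}\in I_r$, then $J_r\to\infty$, and (2.6) eventually gives

$$|g^0(z)-g(z)|\le2J_r^{-1/4}+2\|g\|\sup_{u\in I_r}\|R_u-R_z\|.$$

The interval can be arbitrarily short, so $g^0(z)\to g^\dagger(z)$ at every design point. The norms are bounded and $g^\dagger$ lies in the closed span of the corresponding $R_z$. Hence $\langle g^0,g^\dagger\rangle\to\|g^\dagger\|^2$, and

$$\|g^0-g^\dagger\|^2\le2\|g^\dagger\|^2-2\langle g^0,g^\dagger\rangle\to0.$$

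So $1_{\mathcal E_n}\|g^0-g^\dagger\|\to0$ almost surely, which proves the lemma. $\square$

**Proof of Theorem 3.** Write $\mu=\mu_n$ and $1_t=1(|u_{t\alpha}|\le1)$, and take $n$ so large that $\zeta_n\le1$. Fix $0\le j\le p$ and $a>0$. Let $k_t=K(u_{t\alpha})u_{t\alpha}^j$ as long as $\sum_{i\le t}1_i\le aN_n$, and $k_t=0$ afterwards. Take

$$\ell_t=k_t\sum_{\beta\ne\alpha}c_\beta R_{X_{t\beta}},\qquad L=B\sqrt{aN_n}.$$

Below, $C$ denotes constants independent of $n$ and $\beta$.

The element $f_{t-\alpha+1}$ is $\mathcal G_{t-\alpha}$-measurable, so A4 gives

$$[1_tf_{t-\alpha+1}(X_{t\beta})]\le\zeta_n^{1/2}[f_{t-\alpha+1}(X_{t\beta})].$$

Apply (A.1) to both sides, and then (A.4):

$$[1_tf_t(X_{t\beta})]\le\zeta_n^{1/2}[f_t(X_{t\beta})]+2\mu\alpha[\delta_t]\le C\beta\{(\zeta_n^{1/2}+\mu)Q+\mu L\}.$$

Multiply by $|c_\beta|$, sum over $\beta\neq\alpha$, and insert the result in (A.3). This gives

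$$Q^2\le C(\zeta_n^{1/2}+\mu)LQ+C\mu L^2.$$

As $\zeta_n=O(\mu)$, it follows that $Q^2=O(\mu N_n)$. Thus $W^2=o(N_n)$ and $\|S_n\|=O_p(\sqrt{N_n})$.

Now $S_n$ is orthogonal to $g-g^\dagger$, so (A.2) yields

$$c_\alpha\sum_tk_t(\widehat Y_{t\alpha}-Y_{t\alpha})=\sum_tk_t\Delta_t-\sum_tw_t(\varepsilon_t+\Delta_t)-\langle S_n,g^0-g^\dagger\rangle.$$

The first term has mean absolute value at most $D(a\zeta_nN_n)^{1/2}$. The second has $L^2$ norm at most $(\bar\sigma+D)W$. The third is $o_p(\sqrt{N_n})$ by Lemma A.3. The whole expression is therefore $o_p(\sqrt{N_n})$.

The probability that truncation occurs is arbitrarily small for large $a$, because $V_\alpha=O_p(N_n)$. Multiplication by $M_\alpha^{-1}=O_p(1/N_n)$ completes the proof. $\square$

**Proof of Corollary 2.** By A7, $M_\alpha/(nh)\to\varphi_\alpha\int KUU'$ in probability, and the limit is positive definite. By A4, $EV_\alpha=O(nh)$. So $nh$ is a local sample size, and by Theorem 3 it suffices to treat the oracle smoothers. Taylor's formula and A7 give their bias.

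Consider the martingales $(nh)^{-1/2}\sum_tK(u_{t\alpha})U(u_{t\alpha})\varepsilon_t$. Their conditional covariance matrices converge to $\tau_\alpha\int K^2UU'$. For $\alpha\ne\beta$, A4 gives $P(|u_{t\alpha}|\le1,|u_{t\beta}|\le1)\le\zeta_n^2$, so the conditional cross-covariances are $O_p(h)$. The conditional Lindeberg sums are $O_p\{\chi(a\sqrt{nh})\}$ for some $a>0$, and hence tend to zero.

A martingale array with a constant limiting conditional covariance and vanishing Lindeberg sums is asymptotically normal with that covariance (Hall and Heyde (1980), Corollary 3.1, with the Cramér-Wold device). Multiplying by $c_\alpha^{-1}E_0'\{M_\alpha/(nh)\}^{-1}$ gives the result. $\square$

**Proof of Theorem 4.** Put $\mathbf g=(\alpha c_\alpha g)_\alpha$. Then $\|\mathbf g\|\le B\|g\|$, $\|\Psi_t\|\le2$ and $Y_t=\langle\Psi_t,\mathbf g\rangle+\Delta_t+\varepsilon_t$. Lemma A.1 and (A.1) apply in the direct sum, with 2 in place of $B$.

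Fix $\alpha\le q$ and $u\in I$. Take $\ell_t=\ell$ for all $t\le n$, where $\langle\mathbf f,\ell\rangle=\alpha^{-1}\int\mathbf f_\alpha\psi_u\,d\nu$. Then $\|\ell\|\le1$, and one can take $L=\sqrt n$. For bounded $\mathcal G_{t-q}$-measurable $\mathbf f$ and $t\ge q$, A6 gives

$$E\{\langle\mathbf f,\Psi_t\rangle^2|\mathcal G_{t-q}\}\ge b\sum_{\beta\le q}\beta^{-2}\mathrm{Var}_\nu\mathbf f_\beta\ge b\langle\mathbf f,\ell\rangle^2.$$

Use this with $\mathbf f=f_{t-q+1}$, which is zero for $t\le q$. By (A.1), with sums over $1\le t\le n$,

$$[\langle f_t,\ell\rangle]\le b^{-1/2}(W+2\mu q[\delta_t])+\mu q[\delta_t]\le C(Q+L).$$

Now (A.3) gives $Q^2\le CL(Q+L)$, so $Q\le C\sqrt n$.

Let $G(u)=\int g\psi_u\,d\nu$. The left side of (A.2) is $n\{G_\alpha(u)-c_\alpha G(u)\}$. Hence

$$E\int(G_\alpha-c_\alpha G)^2d\nu\le C/n.$$

Since $g$ is continuous and not constant on $I$, $\int G^2d\nu>0$. This proves $\widehat{\boldsymbol\gamma}-\boldsymbol\gamma=O_p(n^{-1/2})$.

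Next let $\boldsymbol\gamma_n=\boldsymbol\gamma+O(n^{-1/2})$ be nonrandom. With coefficients $c_\alpha(\boldsymbol\gamma_n)$, model (2.1) holds after each $\Delta_t$ is changed by at most $Cn^{-1/2}$. So $B$ and $D$ remain bounded. By the triangle inequality, A3 holds for large $n$ with a constant at least $\kappa/2$. The preceding bounds, including those in Lemma A.3, are uniform in such coefficients. In the oracle smoother, the change in $c_\alpha$ multiplies a noise term of order $N_n^{-1/2}$ by $1+o(1)$. All three conclusions therefore hold along $\boldsymbol\gamma_n$.

With probability arbitrarily close to one, $\widehat{\boldsymbol\gamma}$ is one of a bounded number of grid points within $O(n^{-1/2})$ of $\boldsymbol\gamma$. A union bound finishes the proof. $\square$

**Proof of Theorem 5.** Induction gives $\|\Phi_t\|\le1$ and $\sigma_t^2=\rho_t\langle\Phi_t,g_*\rangle+\gamma^t\sigma_0^2$. So (2.1) holds for $g_*$, with

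$$\Delta_t=\gamma^t\sigma_0^2/\rho_t,\qquad \varepsilon_t=(\sigma_t^2/\rho_t)(\xi_t^2-1).$$

Since $\rho_t\ge\sum_{j=0}^{t-1}\gamma^j\ge t\gamma^t$, one has $\Delta_t\le\sigma_0^2/t$. Thus A2 holds with $D=2\sigma_0^2$ and $\bar\sigma=\sqrt{m_4}(\|g_*\|+\sigma_0^2)$.

Apply Lemma A.1 with $B=1$, $\ell_t=k_t\theta_tR_{Z_{t-1}}$ and $L=[k_t]$. The recursion for $\Phi_t$ gives

$$y_t:=\theta_tf_t(Z_{t-1})=w_t-(1-\theta_t)\{w_{t-1}+\langle f_t-f_{t-1},\Phi_{t-1}\rangle\}.$$

Hence $[y_t]\le2W+\mu[\delta_t]\le2(\frac32Q+\mu L)$. The calculation (A.5), with $\kappa=1/2$, gives $Q\le8L$.

The left side of (A.2) is the sum in the theorem. Its $L^2$ norm is at most $(\bar\sigma+D+2\|g_*\|)Q\le C_1L$.

For the last assertion, repeat the proof of Corollary 1 with $k_t=\rho_t^{-1}K(u_{t1})u_{t1}^j$, set to zero once the weighted count of visits up to and including $t$ exceeds $N$. $\square$
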